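# Distant Compatibility Estimation without Restarts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Label propagation on graphs with heterophily needs a matrix of class compatibilities. *Distant compatibility estimation* (DCE) learns this matrix by fitting its first $L$ powers to path statistics. The fit is non-convex, so in practice the optimizer is restarted from several points. When are these restarts necessary? We show that the answer depends on the parity of $L$. For odd $L$, the energy has *exactly one stationary point* whenever the relative error of the statistics is below a constant. This constant depends on $L$ alone, and not on the number of classes, the compatibilities, or the weighting hyperparameter. A single run of gradient descent then converges linearly to the global optimum. For even $L$, exact statistics can already give exponentially many local minima. For arbitrary statistics, the problem is NP-hard for every $L\ge2$. We also characterize the weightings that have no spurious stationary points on exact statistics at any scale: they are those whose generating polynomial is monotone.

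## 1 Introduction

In many networks, some classes of nodes link mostly among themselves while others link mostly to different classes. Classifying the nodes from a few labels then requires the $k\times k$ compatibility matrix $H_*$, which records how often each class neighbors each other class.

Kumar, Langton and Gatterbauer [1] learn this matrix from the partially labeled graph itself. They summarize the non-backtracking paths of length $\ell$ between labeled nodes in a $k\times k$ *sketch* $\hat P^{(\ell)}\approx H_*^\ell$. They then minimize

$$
E(H)=\sum_{\ell=1}^{L} w_\ell\,\|H^\ell-\hat P^{(\ell)}\|^2
\qquad\text{subject to } H=H^{\mathsf T},\ H\mathbf 1=\mathbf 1, \tag{1}
$$

with *geometric weights* $w_\ell=\lambda^{\ell-1}$, $\lambda>0$. Their experiments favor $L=5$, $\lambda=10$ and ten restarts.

**Example 1.1 (Opposites attract).** Let $H_*=\left[\begin{smallmatrix}0.1&0.9\\0.9&0.1\end{smallmatrix}\right]$, with exact sketches and $\lambda=10$. A candidate $H$ is determined by its second eigenvalue $x$, whose true value is $-0.8$. For $L=2$,

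$$E'(x)=2(x+0.8)(20x^2-16x+1).$$

There is a local minimum at $x\approx0.73$, which reports strong homophily on a heterophilous graph. For $L=3$ and $L=5$ the energy is still non-convex, since $E''(0)<0$. Yet we will see that $-0.8$ is its only stationary point.

With more classes, the optimizer must also find the eigenvectors, and wrong eigenvectors could compensate for wrong eigenvalues. This leads to our question.

**Problem 1.2 (Need for restarts).** For which weights, and for how inaccurate sketches, is the global minimum of (1) its only stationary point?

**Our contribution.**

1. For exact sketches we give a necessary and sufficient condition on the weights (Theorem 3.2). Geometric weights satisfy it exactly when $L$ is odd.
2. Our main result extends uniqueness for odd $L$ to a constant relative error in the sketches, uniformly in $k$, $\lambda$ and $H_*$ (Theorem 4.2). It needs no eigenvalue gaps, no invertibility and no definiteness.
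3. In that regime, one run of gradient descent solves (1) to accuracy $\varepsilon$ in $O(k^3\log(k/\varepsilon))$ operations for fixed $L$ and $\lambda\ge1$ (Corollary 4.3).
4. Neither the parity nor the accuracy assumption can be dropped (Section 5).

**Summary of approach.** We find a rotation of the eigenvectors that improves the fit of every spectral projection of $H$ at once. Testing the gradient against this rotation measures how far $H$ is from commuting with $H_*$. That measure controls the difference between the matrix problem and a scalar one, in which parity decides the sign of one polynomial.

**Outline.** Section 2 fixes notation and discusses earlier work. Sections 3 and 4 treat exact and noisy sketches. Section 5 shows the limits of the results. The proofs are in the appendix.

## 2 Formal setup and related work

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, $\|\cdot\|_{\rm op}$ for the operator norm, and $[M,M']=MM'-M'M$. The all-ones matrix is $J$. Weights are nonnegative, with $w_1>0$. A stationary point is *spurious* if it is not a global minimum.

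### 2.1 Distant compatibility estimation

Problem (1) is the formulation of [1, Sec. 4.7], which imposes no sign constraints on the entries. That paper derives the gradient. It also observes that $L=2$ performs worse and attributes this to multiple minima. For small $k$ it proposes restarting in all $2^{k(k-1)/2}$ orthants of the parameter space.

**Contrast to this work.** The evidence in [1] that restarts reach the global minimum is experimental. We know of no earlier global guarantee for (1).

### 2.2 Learning linear dynamical systems

Fitting several powers of one matrix also occurs in system identification. Hardt, Ma and Recht [2], following Söderström and Stoica [3], use a passivity condition to obtain a form of quasi-convexity. They show that stochastic gradient descent succeeds when it is projected onto a set where this condition holds. Benechehab et al. [4] study weighted multi-step losses in systems with one or two parameters.

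**Contrast to this work.** Our matrices are symmetric but otherwise arbitrary, and our uniqueness statement covers the whole parameter space.

### 2.3 Isospectral flows

Brockett [5] and Chu and Driessel [6] analyze the single term $\|X-A\|^2$ over matrices $X$ with a fixed spectrum. Its stationary points commute with $A$. The Toda flow is a related isospectral flow that sorts eigenvalues [7].

**Contrast to this work.** We borrow our rotation from the Toda flow, and the device of integrating over spectral projections from Connes [8]. We apply them to a sum of competing terms with a free spectrum, and obtain bounds that are independent of dimension and scale.

### 2.4 Roots of stochastic matrices

Bausch and Cubitt [9] prove that it is NP-hard to decide whether a stochastic matrix has a stochastic square root.

**Contrast to this work.** Our reduction also exploits the sign choices in a square root. Their hardness comes from the nonnegativity constraints, whereas ours comes from the least-squares energy itself.

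## 3 Properties of the DCE energy

### 3.1 Removing the constraints

Let the columns of $U$ be an orthonormal basis of $\mathbf 1^\perp$. The feasible matrices are $H=J/k+UXU^{\mathsf T}$, with $X$ any symmetric matrix of size $k-1$. Their powers are $H^\ell=J/k+UX^\ell U^{\mathsf T}$. Let $P_\ell$ be the symmetric part of $U^{\mathsf T}\hat P^{(\ell)}U$. Up to an additive constant, (1) equals

$$E(X)=\sum_{\ell=1}^L w_\ell\|X^\ell-P_\ell\|^2 .$$

We work with this form from now on. The truth is $A=U^{\mathsf T}H_*U$, and

$$\|X-A\|=\|H-H_*\|,\qquad \|P_\ell-A^\ell\|\le\|\hat P^{(\ell)}-H_*^\ell\|.$$

The sketches are *exact* if $P_\ell=A^\ell$ for all $\ell$.

Define

$$D_\ell(X)[V]=\sum_{p+q=\ell-1}X^pVX^q,\qquad h_\ell(t,t')=\sum_{p+q=\ell-1}t^pt'^q .$$

In an eigenbasis of $X$ with eigenvalues $x_i$, the map $D_\ell(X)$ multiplies entry $(i,j)$ by $h_\ell(x_i,x_j)$. The gradient is

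$$\nabla E(X)=2\sum_\ell w_\ell D_\ell(X)[X^\ell-P_\ell]. \tag{2}$$

### 3.2 A common descent direction

It will be useful to separate the two roles of $X$ in (2). Let $Y$ be any symmetric matrix commuting with $X$, and put

$$T=\sum_\ell w_\ell D_\ell(Y)[A^\ell-X^\ell]. \tag{3}$$

For $Y=X$ and exact sketches, $T=-\frac12\nabla E(X)$.

Let $u_i$ be common orthonormal eigenvectors of $X$ and $Y$, with eigenvalues $x_i$ and $y_i$. Subscripts $ij$ refer to this basis. Let $v_b$ be orthonormal eigenvectors of $A$, with eigenvalues $a_b$. Let $\Pi_s$ project onto the span of those $u_i$ with $y_i>s$. Finally, define the *weight polynomial* $\phi$ and the functions $g_s$ by

$$\phi(t)=\sum_\ell w_\ell t^\ell,\qquad g_s(t)=t\,\phi'(st)=\sum_\ell \ell w_\ell s^{\ell-1}t^\ell .$$

**Lemma 3.1 (Rotation identity).** For every real function $f$,

$$
\sum_{i,j}|y_i-y_j|\,f(A)_{ij}\,T_{ij}
=\int_{\mathbb R}\sum_{b,b'}(v_b^{\mathsf T}\Pi_sv_{b'})^2\,\big(f(a_b)-f(a_{b'})\big)\big(g_s(a_b)-g_s(a_{b'})\big)\,ds .
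$$

The left side tests $T$ against the infinitesimal rotation $[\Omega,Y]$, where $\Omega_{ij}=\operatorname{sign}(y_j-y_i)f(A)_{ij}$ is a Toda generator. If $f$ and the $g_s$ order the eigenvalues of $A$ consistently, every term on the right is nonnegative.

### 3.3 Exact sketches

**Theorem 3.2 (Characterization of the weights).** Suppose the sketches are exact.

(a) If $\phi$ is nondecreasing on $\mathbb R$, then for every $k$ and every symmetric $A$, the only stationary point of $E$ is $A$.

(b) Otherwise, let $A=\frac12I$. For all large $\lambda$ and every $k\ge2$, the energy with the rescaled weights $\lambda^{\ell-1}w_\ell$ has a spurious strict local minimum.

Rescaling replaces $\phi(t)$ by $\phi(\lambda t)/\lambda$, which does not affect monotonicity. A weighting is therefore free of spurious stationary points at all scales if and only if $\phi$ is monotone. The matrix in (b) is the valid compatibility matrix $H_*=\frac12I+\frac1{2k}J$.

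**Proposition 3.3 (Parity).** For geometric weights, $\phi$ is nondecreasing if and only if $L$ is odd.

## 4 Estimation without restarts

For fixed $A$ and $\lambda$, a compactness argument would extend uniqueness to sufficiently accurate sketches. The tolerated error could then shrink arbitrarily fast with $k$ or $\lambda$. We show that the tolerated relative error does not shrink at all.

In this section $L\ge3$ is odd. The letters $c,C$ denote positive constants that depend **only on $L$**.

### 4.1 A gradient inequality

**Proposition 4.1 (Dimension-free inequality).** For all symmetric matrices $A,X,Y$ of the same size with $XY=YX$,

$$\|A-X\|\le C\,\Big\|\sum_{\ell=1}^L D_\ell(Y)[A^\ell-X^\ell]\Big\| .$$

No bound on the three matrices is assumed. Since $\lambda^{\ell-1}D_\ell(X)=D_\ell(\lambda X)$, the choice $Y=\lambda X$ bounds the distance to the truth by the gradient for exact sketches. Another choice of $Y$ will handle noise.

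### 4.2 Noisy sketches

Let $A$ be any symmetric matrix. Define its *scale* $\sigma$ and the *relative error* $\delta$ of the sketches by

$$\sigma=\max\Big\{\min_b|a_b|,\ \lambda^{-1/2}\Big\},\qquad
\delta=\max_{\ell\le L}\frac{\|P_\ell-A^\ell\|}{\sigma^\ell}.$$

The scale is positive even when $A$ is singular.

**Theorem 4.2 (One stationary point).** For every odd $L\ge3$ there are $C,\delta_0>0$ such that the following holds for geometric weights, for all $k$, $\lambda$, $A$ and all sketches.

(a) Every stationary point $X$ satisfies $\|X-A\|\le C\sigma\delta$.

(b) If $\delta\le\delta_0$, then $E$ has exactly one stationary point $\hat X$, its global minimum. Moreover,

$$\|X-\hat X\|\le C\,\|\nabla E(X)\|\qquad\text{for every symmetric }X. \tag{4}$$

Part (a) holds at any noise level. Part (b) applies with probability tending to one whenever the sketches are consistent, as in [1, Thm. 4.1]. It also shows that the accuracy required by a singular or weak signal is governed by $\lambda^{-1/2}$. Once $\lambda\ge1/\min_b a_b^2$, increasing $\lambda$ requires no further accuracy.

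### 4.3 Gradient descent and its complexity

**Corollary 4.3 (A single run suffices).** Fix an odd $L\ge3$ and $\lambda\ge1$. There is a step size $\eta=\eta(L,\lambda)>0$ with the following property. Suppose $\|A\|_{\rm op}\le1$ and $\delta\le\delta_0$. From any $X_0$ with $\|X_0\|_{\rm op}\le3$, the iteration

$$X_{t+1}=X_t-\eta\nabla E(X_t)$$

reaches $\|X_t-\hat X\|\le\varepsilon<1$ in $O_{L,\lambda}(\log(k/\varepsilon))$ steps of $O_L(k^3)$ arithmetic operations each.

The norm conditions hold whenever the truth and the starting point are symmetric and doubly stochastic. For comparison, [1, Sec. 4.9] estimates a cost of $O(k^4r)$ for $r$ restarts, without a guarantee of optimality.

## 5 Limits of local optimization

The weights in this section are geometric.

### 5.1 Even path lengths

**Proposition 5.1 (Spurious minima).** Let $L$ be even and let the sketches be exact.

(a) If $A=aI$ and $\lambda a^2>2$, then $E$ has a spurious strict local minimum.

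(b) If the $|a_b|$ are distinct and nonzero, then for all large $\lambda$, $E$ has at least $2^{k-1}-1$ spurious strict local minima.

A small change in the sketches leaves a spurious local minimum near each of these points. Collecting more labels therefore does not remove them.

### 5.2 Uninformative short paths

**Example 5.2 (A trap at the uniform matrix).** Let $k=2$, $L\ge3$ and $\lambda a^2\ge2$. Suppose the two shortest sketches are uniform, so $P_1=P_2=0$, and the others are exact. Then $\delta=1$, and

$$E(x)=E(0)+x^2+O(x^3),\qquad E(a)=a^2(1+\lambda a^2)<\lambda^2a^6\le E(0).$$

Thus $x=0$ is a spurious strict local minimum, and Theorem 4.2 requires $\delta_0<1$.

The point $x=0$ is $H=J/k$, the default starting point in [1]. The example is consistent with the finding there that restarts help for $L=5$ when labels are very scarce.

### 5.3 Arbitrary sketches

**Theorem 5.3 (Hardness).** Fix $L\ge2$ and a rational $\lambda\ge1$. It is NP-hard to compute the minimum of (1) within additive error $k^{-29}$. This holds even when all sketches are symmetric and doubly stochastic, with positive rational entries.

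Unless P = NP, then, the guarantee for odd $L$ cannot come from an efficiently solvable reformulation that is valid for all inputs.

## 6 Conclusions

An odd maximal path length and a constant relative accuracy of the sketches make restarts unnecessary, for any number of classes. Even lengths can create traps on perfect data, and arbitrary data make the problem hard for either parity.

Our results are theoretical. We did not optimize the constants, and the proof gives a very small $\delta_0$. Its best value for $L=5$ remains open, as does the question whether the error can be measured in operator norm instead of Frobenius norm.

## Nomenclature

| Symbol | Meaning |
|---|---|
| $X,\ A,\ P_\ell$ | candidate, truth and sketches, restricted to $\mathbf 1^\perp$ |
| $u_i;\ x_i,\ y_i$ | common eigenvectors of $X,Y$ and their eigenvalues |
| $v_b;\ a_b$ | eigenvectors and eigenvalues of $A$ |
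| $\theta_{ib}$ | $(u_i^{\mathsf T}v_b)^2$ |
| $\Delta_\ell$ | $A^\ell-X^\ell$ |
| $N_\ell$ | noise $P_\ell-A^\ell$ |
| $R_\ell$ | residual $P_\ell-X^\ell=\Delta_\ell+N_\ell$ |
| $f_p(t)$ | signed power $t\lvert t\rvert^p$ |

## A Proofs for Section 3

### A.1 Proof of Lemma 3.1

If $y_i>y_j$, then $(X^\ell)_{ij}=0$, so

$$(y_i-y_j)T_{ij}=\sum_\ell w_\ell(y_i^\ell-y_j^\ell)(A^\ell)_{ij}=\int_{y_j}^{y_i}g_s(A)_{ij}\,ds .$$

The indicator of the interval between $y_i$ and $y_j$ is $(1_{y_i>s}-1_{y_j>s})^2$. The left side of the lemma therefore equals

$$\int_{\mathbb R}\big\langle[\Pi_s,f(A)],\,[\Pi_s,g_s(A)]\big\rangle\,ds .$$

Evaluating this inner product in the basis $(v_b)$ gives the right side. ∎

### A.2 Proof of Theorem 3.2

(a) Let $X$ be stationary and take $Y=X$, so that $T=0$. For $s_0<\min_i x_i$ we have $X=s_0I+\int_{s_0}^\infty\Pi_s\,ds$. Hence

$$v_b^{\mathsf T}Xv_{b'}=\int_{\mathbb R} v_b^{\mathsf T}\Pi_sv_{b'}\,ds\qquad(b\ne b'). \tag{5}$$

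*Separating the signs.* The polynomial $\phi'$ is nonnegative and has finitely many zeros. So for each $t$, the number $g_s(t)=t\phi'(st)$ has the sign of $t$ for all but finitely many $s$.

Apply Lemma 3.1 with $f=\operatorname{sign}$. Every term on the right is nonnegative. If $a_b$ and $a_{b'}$ have different signs in $\{-1,0,1\}$, it follows that $v_b^{\mathsf T}\Pi_sv_{b'}=0$ for almost all $s$. By (5), $X$ preserves the positive, negative and null subspaces of $A$.

The equation $T=0$ splits over these three subspaces. It is also invariant under $(X,A)\mapsto(-X,-A)$. We may therefore assume $A\succeq0$.

*The semidefinite case.* The diagonal equation $T_{ii}=0$ reads

$$x_i\phi'(x_i^2)=u_i^{\mathsf T}g_{x_i}(A)u_i\ge0 .$$

Since $\phi'(x_i^2)\ge w_1>0$, all $x_i$ are nonnegative. Thus $\Pi_s=I$ for $s<0$, and these $s$ contribute nothing to Lemma 3.1.

For $s\ge0$, the function $g_s$ is strictly increasing on $[0,\infty)$. The lemma with $f(t)=t$, together with (5), now shows that $X$ commutes with $A$. In a common eigenbasis, $T=0$ says $g_{x_i}(a_i)=g_{x_i}(x_i)$. Hence $x_i=a_i$.

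(b) Replace $X$ and $A$ by $\sqrt\lambda X$ and $\sqrt\lambda A$. Up to a constant factor, the energy becomes $\sum_i\psi(x_i)$, where

$$\psi(x)=\sum_\ell w_\ell(x^\ell-a^\ell)^2,\qquad a=\sqrt\lambda/2,\qquad \tfrac12\psi'(x)=x\phi'(x^2)-a\phi'(ax).$$

Choose $t_0$ with $\phi'(t_0)<0$. Necessarily $t_0<0$. For large $a$ we have $\psi'(t_0/a)>0$. The polynomial $\psi$ tends to $+\infty$ at $-\infty$, so it has a strict local minimum $z<0$. Then $zI$ is a strict local minimum with positive energy. ∎

### A.3 Proof of Proposition 3.3

We may take $\lambda=1$. For even $L$, $\phi$ has even degree and is not monotone.

For odd $L$, put $\kappa(t)=(t\phi'(t))'=\sum_{\ell\le L}\ell^2t^{\ell-1}$. This is positive for $t\ge0$. For $y>0$, summing the series gives

$$(1+y)^3\kappa(-y)=1-y+y^L\big((L+1)^2+(2L^2+2L-1)y+L^2y^2\big).$$

The right side is positive, because $1-y\ge0$ for $y\le1$ and $y^L\ge y$ for $y\ge1$. So $\kappa>0$ on $\mathbb R$, and $\phi'(t)=\int_0^1\kappa(rt)\,dr>0$. ∎

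Since $\kappa$ has even degree $L-1$, we also obtain

$$\kappa(t)\ge c\,(1+t^{L-1})\qquad(t\in\mathbb R). \tag{6}$$

## B Proofs for Section 4

### B.1 Proof of Proposition 4.1

Here all $w_\ell=1$, and $T$ is given by (3).

**Scalar estimates.** For $t\ne t'$, $\mu=\max(|t|,|t'|)$ and integers $p\ge0$,

$$\tfrac12\mu^p\le\frac{f_p(t)-f_p(t')}{t-t'}\le(p+1)\mu^p. \tag{7}$$

The upper bound is the mean value theorem. The quotient is at least $\mu^p$ when $t,t'$ have the same sign, and at least $\mu^{p+1}/(2\mu)$ otherwise.

Since $L$ is odd, $f_{L-1}(t)=t^L$. So for all $t,t'$,

$$|h_\ell(t,t')|\le\ell\mu^{\ell-1},\qquad h_L(t,t')\ge\tfrac12\mu^{L-1}. \tag{8}$$

Averaging $g_s'(t)=\kappa(st)$ between $t$ and $t'$, and using (6) and (8), gives

$$\frac{g_s(t)-g_s(t')}{t-t'}\ge c\,(1+|s|\mu)^{L-1}. \tag{9}$$

**Matrix notation.** For any function $f$,

$$u_i^{\mathsf T}Y^p\big(f(A)-f(X)\big)v_b=y_i^p\big(f(a_b)-f(x_i)\big)\,u_i^{\mathsf T}v_b. \tag{10}$$

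Put $\tau_{ib}=|y_i|\max(|x_i|,|a_b|)$. For $0\le p\le L-1$ define

$$e_p^2=\sum_{i,b}\theta_{ib}(a_b-x_i)^2\tau_{ib}^{2p},\qquad K_p=\big\|[Y^p,f_p(A)]\big\| .$$

By (10), $e_0=\|A-X\|$. We must show that $e_0\le C\|T\|$.

**Step 1: a bound on all commutators.** By (8), every symmetric $V$ satisfies

$$\|D_\ell(Y)[V]\|\le\sqrt2\,\ell\,\|Y^{\ell-1}V\|,\qquad \|D_L(Y)[V]\|\ge\tfrac12\|Y^{L-1}V\|. \tag{11}$$

With (8) and (10), this gives $\|D_\ell(Y)[\Delta_\ell]\|\le Ce_{\ell-1}$ and $\|D_L(Y)[\Delta_L]\|\ge\frac14e_{L-1}$. Hence

$$e_{L-1}\le4\|T\|+C\sum_{p\le L-2}e_p .$$

For $p\le L-2$ and any $\varepsilon>0$ we have $\tau^{2p}\le\varepsilon^2\tau^{2L-2}+C_\varepsilon^2$, so $e_p\le\varepsilon e_{L-1}+C_\varepsilon e_0$. Taking $\varepsilon$ small yields $e_p\le C(\|T\|+e_0)$ for all $p\le L-1$.

Since $Y$ commutes with $f_p(X)$, equations (7) and (10) give

$$K_p\le2\big\|Y^p\big(f_p(A)-f_p(X)\big)\big\|\le Ce_p\le C(\|T\|+e_0). \tag{12}$$

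**Step 2: a better bound on the lower half.** We claim that

$$K_p\le C\|T\|\qquad\text{for }1\le p\le(L-1)/2. \tag{13}$$

Let $\mathcal J$ be the common value in Lemma 3.1 for $f=f_1$. Cauchy–Schwarz on the left side gives $\mathcal J\le K_1\|T\|$.

On the right side, (7), (9) and $2p-1\le L-1$ give

$$
\begin{aligned}
\big(f_1(t)-f_1(t')\big)\big(g_s(t)-g_s(t')\big)
&\ge c\,(t-t')^2\,\mu\,(|s|\mu)^{2p-1}\\
&\ge c\,|s|^{2p-1}\big(f_p(t)-f_p(t')\big)^2 .
\end{aligned}
$$

Summing and returning to the basis $(u_i)$, we get

$$\mathcal J\ge c\int|s|^{2p-1}\big\|[\Pi_s,f_p(A)]\big\|^2ds
=c\sum_{i,j}f_p(A)_{ij}^2\,\Big|\int_{y_j}^{y_i}|s|^{2p-1}ds\Big| .$$

Let $\nu=\max(|y_i|,|y_j|)$. By (7), the last integral has absolute value at least $c|y_i-y_j|\nu^{2p-1}$. Also $(y_i^p-y_j^p)^2\le2p|y_i-y_j|\nu^{2p-1}$. Hence $\mathcal J\ge cK_p^2$, and so

$$K_p^2\le CK_1\|T\|.$$

The case $p=1$ gives $K_1\le C\|T\|$, and then (13) follows.

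**Step 3: comparison with the scalar problem.** Expanding the products verifies the identity

$$h_\ell(t,t')=\frac\ell2\big(t^{\ell-1}+t'^{\ell-1}\big)-\frac12\sum_{p+q=\ell-1}(t^p-t'^p)(t^q-t'^q).$$

Terms with $p=0$ or $q=0$ vanish. Since $Y$ commutes with $X$, it follows that

$$
\langle\Delta_1,T\rangle=\sum_\ell\ell\,\langle\Delta_1,Y^{\ell-1}\Delta_\ell\rangle
-\frac12\sum_{\substack{p,q\ge1\\p+q\le L-1}}\big\langle[Y^p,A],[Y^q,A^{p+q+1}]\big\rangle .
$$

By (10) and (9), the first sum is

$$\sum_{i,b}\theta_{ib}(a_b-x_i)\big(g_{y_i}(a_b)-g_{y_i}(x_i)\big)\ge c\,e_0^2 .$$

In the basis $(v_b)$, a term of the second sum is

$$\sum_{b,b'}(v_b^{\mathsf T}Y^pv_{b'})(v_b^{\mathsf T}Y^qv_{b'})\,(a_b-a_{b'})\big(a_b^{p+q+1}-a_{b'}^{p+q+1}\big).$$

By (8) and (7),

$$\big|(t-t')(t^{p+q+1}-t'^{p+q+1})\big|\le4L\,|f_p(t)-f_p(t')|\,|f_q(t)-f_q(t')| .$$

By Cauchy–Schwarz, the term is therefore at most $4LK_pK_q$ in absolute value. One of $p,q$ is at most $(L-1)/2$. Apply (13) to that factor and (12) to the other. This gives

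$$c\,e_0^2\le e_0\|T\|+C\|T\|\big(\|T\|+e_0\big),$$

and hence $e_0\le C\|T\|$. ∎

### B.2 Proof of Theorem 4.2

**Normalization.** Replace $(X,A,P_\ell,\lambda)$ by $(X/\sigma,A/\sigma,P_\ell/\sigma^\ell,\lambda\sigma^2)$. This divides $E$ by $\sigma^2$, divides distances and gradients by $\sigma$, and preserves $\delta$. We may thus assume $\sigma=1$. Then $\|N_\ell\|\le\delta$, $\lambda\ge1$, and

$$\lambda=1\quad\text{or}\quad|a_b|\ge1\text{ for all }b. \tag{14}$$

**Part (a).** By (2), stationarity means

$$\sum_\ell h_\ell(\lambda x_i,\lambda x_j)(R_\ell)_{ij}=0\qquad\text{for all }i,j. \tag{15}$$

Let $M=8L^3$. Call $i$ *large* if $|\lambda x_i|>M$, and *small* otherwise.

For large $i$, divide (15) by its last coefficient and use (8). Taking the Euclidean norm over $j$ gives

$$\|R_Lu_i\|\le\frac{2L}M\sum_{\ell<L}\|R_\ell u_i\|. \tag{16}$$

By (14), $\max(|x_i|,|a_b|)\ge1$ for every $b$. So (8) gives $|a_b^\ell-x_i^\ell|\le2L|a_b^L-x_i^L|$, and (10) gives $\|\Delta_\ell u_i\|\le2L\|\Delta_Lu_i\|$.

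Substitute $R_\ell=\Delta_\ell+N_\ell$ in (16). The coefficient of $\|\Delta_Lu_i\|$ on the right is at most $4L^3/M=\frac12$. Therefore

$$\|\Delta_\ell u_i\|\le C\sum_{m\le L}\|N_mu_i\|\qquad\text{for all $\ell$ and all large }i. \tag{17}$$

Now define $Y$ by $y_i=\lambda x_i$ for small $i$ and $y_i=0$ for large $i$. Put $T=\sum_\ell D_\ell(Y)[\Delta_\ell]$. All coefficients $h_\ell(y_i,y_j)$ are bounded by $C$.

If $i$ and $j$ are both small, (15) gives $T_{ij}=-\sum_\ell h_\ell(y_i,y_j)(N_\ell)_{ij}$. All other entries lie in a large row or column, and by (17) their squares sum to at most $C\sum_m\|N_m\|^2$. Hence $\|T\|\le C\delta$, and Proposition 4.1 gives $\|X-A\|\le C\delta$.

**Part (b).** We use the standard argument that bounded curvature makes nearby projections unique (cf. [10]). The task is to keep its constants uniform.

Write $\Gamma(X)=(X,X^2,\dots,X^L)$, with derivative $\Gamma'(X)V=(D_\ell(X)[V])_\ell$. Give tuples the norm

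$$\|Z\|_*^2=\sum_\ell\lambda^{\ell-L}\|Z_\ell\|^2$$

and the corresponding inner product. All these weights are at most 1. A point $X$ is stationary exactly when $R=P-\Gamma(X)$ is orthogonal to every $\Gamma'(X)V$.

*Curvature.* Let $\mathcal B=\{X:\|X-A\|\le\beta\}$, where $\beta\le\frac12$ is a small constant. Take $X,X'\in\mathcal B$ and put

$$V=X'-X,\qquad Z=\Gamma(X')-\Gamma(X),\qquad G=(I+|X|)^{L-1}.$$

We first note that

$$\|V\|\le\|GV\|\le C\|\Gamma'(X)V\|_* .$$

If $\lambda=1$, the second inequality follows from the components $\ell=1$ and $\ell=L$ and from (11). Otherwise all $|x_i|\ge\frac12$ by (14), and the component $\ell=L$ suffices.

Each component of $Z-\Gamma'(X)V$ is a sum of at most $2^L$ words $X^{p_0}VX^{p_1}\cdots VX^{p_m}$ with $m\ge2$ and $\sum_r p_r\le L-2$. In the eigenbasis of $X$,

$$\prod_{r=0}^m|x_{i_r}|^{p_r}\le\sum_{r=0}^m(1+|x_{i_r}|)^{L-1}.$$

Such a word is thus bounded entrywise by $\sum_r\bar V^rG\bar V^{m-r}$, where $\bar V_{ij}=|V_{ij}|$. Its norm is at most $(m+1)\|GV\|\,\|V\|^{m-1}$. As $\|V\|\le1$, we obtain

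$$\|Z-\Gamma'(X)V\|_*\le C\|V\|\,\|\Gamma'(X)V\|_* .$$

For small $\beta$ this implies $\|\Gamma'(X)V\|_*\le2\|Z\|_*$. Decreasing $\beta$ once more, we get

$$\|V\|\le C\|Z\|_*,\qquad \|Z-\Gamma'(X)V\|_*\le\min\big\{\tfrac12\|Z\|_*,\ C\|Z\|_*^2\big\}. \tag{18}$$

*Residuals are small.* Consider sketches with error at most $2\delta_0$. For small $\delta_0\le1$, part (a) puts every stationary point $X$ in $\mathcal B$. Apply (18) with $X'=A$, so that $Z=R-N$. By stationarity,

$$\|R\|_*^2=\langle R,N\rangle_*+\langle R,Z-\Gamma'(X)V\rangle_*
\le\|R\|_*\Big(\|N\|_*+\tfrac12\|R-N\|_*\Big).$$

Hence $\|R\|_*\le3\|N\|_*\le C\delta_0$.

*Uniqueness.* Let $X$ and $X'$ be stationary for two such tuples $P$ and $P'$, with residuals $R$ and $R'$. Then $Z=(P'-P)+R-R'$. Stationarity and (18), applied at both points, bound $|\langle R,Z\rangle_*|$ and $|\langle R',Z\rangle_*|$ by $C\delta_0\|Z\|_*^2$. Thus

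$$\|Z\|_*^2\le\|P'-P\|_*\|Z\|_*+C\delta_0\|Z\|_*^2 .$$

For small $\delta_0$, this and (18) give

$$\|X'-X\|\le C\|P'-P\|_*. \tag{19}$$

Taking $P'=P$ proves uniqueness. A global minimum exists because $E(X)\ge\|X-P_1\|^2$.

*Inequality (4).* Let $X$ be arbitrary and put $\gamma=\frac12\|\nabla E(X)\|$. Replace $P_1$ by $P_1+\frac12\nabla E(X)$. By (2), $X$ is stationary for the new sketches, whose error is at most $\delta_0+\gamma$.

If $\gamma\le\delta_0$, then (19) gives $\|X-\hat X\|\le C\gamma$. If $\gamma>\delta_0$, then part (a) gives

$$\|X-\hat X\|\le\|X-A\|+\|A-\hat X\|\le C(\delta_0+\gamma)+C\delta_0\le3C\gamma .\qquad∎$$

### B.3 Proof of Corollary 4.3

Here $\sigma\le1$ and $\delta_0\le1$, so $\|P_\ell\|_{\rm op}\le2$. Let $\mathcal K=\{X:\|X\|_{\rm op}\le3\}$. It contains $\hat X$, since $\|\hat X-A\|\le\beta\sigma\le\frac12$.

By (2) and the inequality $\|MM'\|\le\|M\|_{\rm op}\|M'\|$, the gradient is $\Lambda$-Lipschitz on the convex set $\mathcal K$ for some $\Lambda=\Lambda(L,\lambda)$.

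*The iterates stay in $\mathcal K$.* Let $X\in\mathcal K$, let $z$ be a unit vector, and put $d=\|(3I-X)z\|$. Then $z^{\mathsf T}(3I-X)z\ge d^2/6$ and $\|X^pz-3^pz\|\le p3^{p-1}d$. So for some $B=B(L,\lambda)$,

$$z^{\mathsf T}\nabla E(X)z\ge2\sum_\ell\ell w_\ell3^{\ell-1}(3^\ell-2)-Bd\ge2-Bd .$$

For $\eta\le B^{-2}$ it follows that

$$z^{\mathsf T}\big(3I-X+\eta\nabla E(X)\big)z\ge d^2/6-\eta Bd+2\eta\ge0 .$$

The next iterate therefore has no eigenvalue above 3. The symmetry $X\mapsto-X$, $P_\ell\mapsto(-1)^\ell P_\ell$ gives the lower bound $-3$.

*Linear convergence.* The rest is Polyak's argument [11]. Take $\eta=\min(B^{-2},\Lambda^{-1})$ and let $G_t=E(X_t)-E(\hat X)$. Smoothness and (4) give

$$G_{t+1}\le G_t-\tfrac\eta2\|\nabla E(X_t)\|^2,\qquad
G_t\le\tfrac\Lambda2\|X_t-\hat X\|^2\le\tfrac{\Lambda C^2}2\|\nabla E(X_t)\|^2 .$$

So $G_t$ contracts by a factor $1-\eta/(\Lambda C^2)$ per step, starting from $G_0\le18\Lambda k$. Finally,

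$$\|X_t-\hat X\|^2\le C^2\|\nabla E(X_t)\|^2\le2C^2G_t/\eta .$$

Each step takes $O_L(1)$ matrix multiplications. ∎

## C Proofs for Section 5

### C.1 Proof of Proposition 5.1

(a) By scaling and symmetry, assume $\lambda=1$ and $a>\sqrt2$. The energy is $\sum_i\psi(x_i)$ with $\psi$ as in A.2.

Put $x=-1/\sqrt2$ and $y=a/\sqrt2>1$. Pairing each even $\ell$ with $\ell-1$ gives

$$\tfrac12x\psi'(x)=\sum_{\ell\text{ even}}\Big((3\ell-2)2^{-\ell}-y^{\ell-1}(\ell y-\ell+1)\Big)<0,$$

because in each summand the first term is at most 1 and the second exceeds 1. So $\psi'(x)>0$, and we conclude as in A.2(b).

(b) As $\lambda\to\infty$, the coefficients of $\lambda^{1-L}E$ converge to those of $F(X)=\|X^L-A^L\|^2$. This function vanishes at the $2^{k-1}$ matrices $\sum_b\pm a_bv_bv_b^{\mathsf T}$.

At each of them, the Hessian is the quadratic form $2\sum_{i,j}h_L(x_i,x_j)^2V_{ij}^2$. It is positive definite because the $|x_i|$ are distinct and nonzero. By the implicit function theorem, $E$ has a strict local minimum near each of these matrices for large $\lambda$. Its only global minimum is $A$. ∎

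### C.2 Proof of Theorem 5.3

We reduce from unweighted MAX-CUT, which is NP-hard [12]. Add isolated vertices until the graph has $k-1$ vertices, with $k$ a sufficiently large power of 4. The nonconstant columns of the normalized Sylvester–Hadamard matrix then give a rational $U$. Subscripts now refer to the standard basis, and implicit constants depend on $L$ and $\lambda$.

**The instance.** Since $\phi'(0)=1$, we can fix a rational $r_0>0$ with $\phi'(r_0^2)<2\lambda$. Put

$$r_i=r_0+ik^{-4},\qquad Q=\operatorname{diag}(r_1,\dots,r_{k-1}),\qquad \epsilon=k^{-14}.$$

Let $B_{ij}=|r_i-r_j|$ if $ij$ is an edge, and $B_{ij}=0$ otherwise. Set

$$P_1=\epsilon B,\qquad P_2=\frac{\phi'(Q^2)}{2\lambda},\qquad P_\ell=0\quad(\ell\ge3),$$

and $\hat P^{(\ell)}=J/k+UP_\ell U^{\mathsf T}$. Each $P_\ell$ is within $O(k^{-3})$ in operator norm of $p_\ell I$, for a constant $p_\ell\in[0,1)$. The sketches are therefore positive, symmetric and doubly stochastic.

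Write $Z=X^2-Q^2$ and $E_0=E(Q)$, which is computable in polynomial time. Then

$$E(X)-E_0=\Psi(Z)-2\epsilon\langle B,X\rangle,$$

where

$$\Psi(Z)=\operatorname{tr}\phi(Q^2+Z)-\operatorname{tr}\phi(Q^2)-\langle\phi'(Q^2),Z\rangle .$$

**Minimizers have small $Z$.** Each map $M\mapsto\operatorname{tr}M^\ell$ is convex on positive semidefinite matrices. Keeping only $\ell=2$ gives $\Psi(Z)\ge\|Z\|^2$.

At a minimizer $E\le E_0$, so $\|Z\|^2\le2\epsilon\|B\|\,\|X\|$. Also $\|B\|\le k^{-2}$ and $\|X\|^2\le O(k)+\sqrt k\,\|Z\|$. Hence $\|Z\|\le k^{-7}$.

**Square roots encode cuts.** Take any symmetric $Z$ with $\|Z\|\le k^{-7}$. The eigenvalues of $Q^2$ are separated by $\Omega(k^{-4})$. By the Weyl and Davis–Kahan perturbation bounds, adding $Z$ moves each eigenvalue by at most $\|Z\|$ and each spectral projection by $O(k^4\|Z\|)$.

So $Q^2+Z$ is positive definite with simple spectrum. Its symmetric square roots are indexed by $\xi\in\{\pm1\}^{k-1}$ and have the form

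$$X=\operatorname{diag}(\xi_ir_i)+V,\qquad\|V\|=O(k^5\|Z\|).$$

Squaring gives $Z_{ij}=(\xi_ir_i+\xi_jr_j)V_{ij}+(V^2)_{ij}$. Define $B^\xi_{ij}=B_{ij}/(\xi_ir_i+\xi_jr_j)$. Since $B$ has zero diagonal,

$$\langle B,X\rangle=\langle B^\xi,Z-V^2\rangle .$$

The entries of $B^\xi$ are $\pm1$ on the edges cut by $\xi$, and $O(k^{-3})$ elsewhere. Therefore

$$\|B^\xi\|^2=2\operatorname{cut}(\xi)+O(k^{-4}),\qquad
\epsilon\,|\langle B^\xi,V^2\rangle|=O(k^{-3})\|Z\|^2 .$$

**The minimum.** Along the segment from $Q^2$ to $Q^2+Z$, all eigenvalues equal $r_0^2+O(k^{-3})$. In an eigenbasis, the Hessian of $\operatorname{tr}\phi$ multiplies entries by divided differences of $\phi'$ at these eigenvalues. With $\alpha=\frac12\phi''(r_0^2)\ge1$, Taylor's formula gives

$$E(X)-E_0=\big(\alpha+O(k^{-3})\big)\|Z\|^2-2\epsilon\langle B^\xi,Z\rangle ,$$

uniformly in $Z$ and $\xi$. Completing the square bounds this from below. The admissible choice $Z=\epsilon B^\xi/\alpha$ attains the bound up to a factor $1+O(k^{-3})$. Minimizing over $\xi$,

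$$\min E=E_0-\frac{2k^{-28}}\alpha\Big(\max_\xi\operatorname{cut}(\xi)+O(1/k)\Big).$$

An approximation of $\min E$ within $k^{-29}$ thus determines the maximum cut by rounding. ∎
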